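# QUANTUM LASSO: A SHORT PROOF OF THE HIGH-DIMENSIONAL BOUND VIA RANDOM TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that a quantum algorithm finds a sparse $\epsilon$-optimal Lasso solution in dimension $d$ with $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ queries to the data. We give a short proof of that theorem, including its bounds on sparsity, confidence, work and memory. Our algorithm is Frank–Wolfe with the usual step sizes. It splits the signed coordinate directions into $O(1/\epsilon)$ fixed blocks. In each round, every block runs ordinary quantum minimum finding with a uniformly random tolerance, and the block reporting the lowest value supplies the step. A block's tolerance range shrinks with its number of wins. The analysis rests on one observation: the regret against a block is at most about its tolerance range times its probability of winning. Regret and query cost then both reduce to harmonic sums. The proof needs no entropy potential, warm-started search, tree data structure or sparsification step.

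## 1 INTRODUCTION

Given $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$, the Lasso (Tibshirani, 1996) is the problem

$$L^\star:=\min_{\|\theta\|_1\le1}L(\theta),\qquad L(\theta):=\frac1N\|X\theta-y\|_2^2. \tag{1}$$

The task is to output a feasible vector of loss at most $L^\star+\epsilon$ while reading few entries of $X$ and $y$.

Classically, $\widetilde O(d\epsilon^{-2})$ queries suffice (Hazan & Koren, 2012). Chen & de Wolf (2023) (CdW) gave a quantum algorithm with $\widetilde O(\sqrt d\,\epsilon^{-2})$ queries, and a lower bound of $\Omega(\sqrt d\,\epsilon^{-3/2})$ in high dimensions. Anonymous (2026) matched the lower bound, up to logarithms, with Adaptive Quantum Frank–Wolfe (AQFW).

AQFW uses its iterate both as the solution and to form the starting distribution of its searches. Its analysis must therefore control the loss and a Kullback–Leibler (KL) divergence together. We separate these two roles, after which each has a short analysis (Table 1).

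Table 1: Ingredients of the three proofs. Query bounds are at constant confidence.

| | CdW | AQFW | This work |
|---|---|---|---|
| Queries | $\widetilde O(\sqrt d\,\epsilon^{-2})$ | $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ | $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ |
| Step size | fixed schedule | set by a random threshold | fixed schedule |
| Search | minimum finding | capped, warm-started amplification with post-checks | minimum finding in fixed blocks |
| Progress measure | loss | loss gap times exponentiated KL divergence | loss, and a harmonic sum for regret |
| Stored iterate | coefficient tree | truncated update tree | list |
| Sparsity | automatic | sampling and verification | automatic |

Our contributions are the following.

1. *A short proof at full strength.* Theorem 4.1 gives every guarantee of the main theorem of Anonymous (2026), with slightly better dependence on the failure probability. The only results we import are amplitude estimation, amplitude amplification and gate synthesis.
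2. *A classical source for the saving.* The improvement over CdW comes from a classical rule for choosing tolerances. Lemmas 5.2 and 5.3 analyze this rule without using any property of the loss.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the algorithm and the theorem. Section 5 proves convergence, and Section 6 completes the proof. Appendix A derives the form of minimum finding that we use.

## 2 RELATED WORK

**Quantum Lasso.** The closest work is Anonymous (2026). The theorem is theirs, and we know of no other proof of it. We retain three of their ideas: randomizing the precision, letting earlier successes guide later searches, and sampling the iterate from its update history. Our harmonic sum plays the part of their KL term. From CdW we take quantum Frank–Wolfe itself, with minimum finding (Dürr & Høyer, 1996) applied to estimated gradient entries. Both papers write gradients and losses as bounded means, as we do.

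**Frank–Wolfe with inexact directions.** Lemma 5.1 is the standard convergence argument (Frank & Wolfe, 1956; Jaggi, 2013), with errors measured as regret in the spirit of Abernethy & Wang (2017). We shrink the iterate before choosing a direction, as in relaxed greedy approximation (Jones, 1992). This only improves a constant. Lazy and subsampled variants (Braun et al., 2017; Kerdreux et al., 2018) also make direction finding cheaper, but they do not charge for the precision of gradient entries.

**Online learning.** Taking the best of several randomly perturbed values recalls Follow the Perturbed Leader (Kalai & Vempala, 2005), and reinforcing the winner recalls a Pólya urn. Bhaskara et al. (2023) obtain regret independent of the horizon when a learner may compare two options before acting. Their learner then sees the whole loss vector, which we cannot afford. Fixing all competitors but one, as we do in Lemma 5.2, is familiar from the isolation lemma (Mulmuley et al., 1987).

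## 3 PRELIMINARIES: THE QUERY MODEL AND TWO PRIMITIVES

Let $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $H_m=\sum_{j\le m}1/j\le1+\ln m$. The notation $\widetilde O$ hides powers of $\log(d/\epsilon)$.

**Query model.** We use the model of Anonymous (2026). Entries are finite binary words, and a query is one use of

$$O_X|i,j,v\rangle=|i,j,v\oplus X_{ij}\rangle\qquad\text{or}\qquad O_y|i,v\rangle=|i,v\oplus y_i\rangle .$$

*Work* counts gates, memory reads and classical operations, including those that generate the circuits. Bounds on work and space assume a working memory that can be written classically and read in superposition. They omit factors polynomial in the word length, as well as input storage and the oracle and memory hardware. Query bounds do not need this memory, because a classical table can be wired into a circuit without any queries.

**Atoms.** The atoms are the $2d$ vectors $\pm e_j$. Their convex hull is the unit $\ell_1$ ball. Fix a minimizer of (1) and write it as $\theta^\star=\sum_a q_a\,a$, where $q$ is a probability vector on the atoms.

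**Quantum primitives.** Call a function $\phi(a,\omega)\in[-4,4]$ *elementary* if $\omega$ ranges over a product of $O(1)$ integer intervals and $\phi$ can be evaluated with $O(1)$ queries, memory reads and word operations. In the next two statements, $\phi$ is elementary, $g(a)$ is its mean over uniform $\omega$, $0<r\le1$, and $0<\eta\le1/2$. All costs hold on every measurement branch.

**Proposition 3.1** (Mean estimation; Brassard et al., 2002, Theorem 12; Montanaro, 2015, Theorem 2.3). *There is a unitary circuit, controlled on $a$, whose measured output is within $r$ of $g(a)$ with probability at least $1-\eta$. It makes $O(r^{-1}\log(1/\eta))$ queries. Up to factors $\operatorname{polylog}(1/(r\eta))$, it uses $r^{-1}$ work and $O(1)$ words of space.*

**Proposition 3.2** (Approximate minimum finding). *Let $B$ be a nonempty interval of at most $b$ indices. There is a quantum procedure $\mathrm{BlockMin}(g,B,r)$ returning an index $s\in B$ and a number $U$ such that, with probability at least $1-\eta$,*

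$$g(s)\le U\le\min_{a\in B}g(a)+r. \tag{2}$$

*Up to factors $\operatorname{polylog}(b/(r\eta))$, it uses $\sqrt b/r$ queries and work, and $O(1)$ words of space.*

Proposition 3.2 is essentially the subroutine of CdW's $\widetilde O(\sqrt d\,\epsilon^{-2})$ algorithm (their full version, Theorem 2.4). Their statement does not record the space used, so Appendix A gives a proof.

Both propositions hold over a finite gate set. Run the ideal procedure with failure probability $\eta/2$, and approximate each of its at most $G$ non-query operations to error $\eta/(4G)$. This changes the output distribution by at most $\eta/2$, adds no queries, and costs a factor $\operatorname{polylog}(G/\eta)$ in work (Dawson & Nielsen, 2006). Our calls exchange only classical data, so no further precision analysis is needed.

## 4 ALGORITHM

### 4.1 Main Challenge and Algorithm Design

Frank–Wolfe takes $T=\Theta(1/\epsilon)$ steps. Split the atoms into about $T$ blocks of size $b\approx1+d/T$. Searching one block to tolerance $r$ costs about $\sqrt b/r$, and the target bound is about $\sqrt b\,T^2$. We can therefore search every block in every round, provided $1/r$ is polylogarithmic on average. The difficulty is that the chosen directions must still be $O(\epsilon)$-accurate on average.

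**Random tolerances.** Draw a block's tolerance uniformly from a grid in $(0,c]$. The mean of $1/r$ exceeds $1/c$ by only a logarithmic factor. Suppose the block holds an atom that beats the values reported by all other blocks by $x\le c$. Then the block wins whenever $r<x$, which has probability about $x/c$. So overlooking the block is costly only in rounds that it has a proportionate chance of winning.

**Rewarding the winner.** Take $c$ proportional to $1/w$, where $w$ is one plus the block's number of wins. Its successive wins then account for regret proportional to $1,\frac12,\frac13,\dots$, which has a logarithmic sum. Each round has one winner, so the weights sum to $O(T)$ and the searches stay cheap.

### 4.2 Algorithm

Set

$$T=\frac{16}{\epsilon},\qquad \Lambda=2\lceil3+\ln T\rceil\ge2(H_T+2),\qquad \eta=\frac1{8T^2},\qquad b=\Big\lceil\frac{2d}T\Big\rceil. \tag{3}$$

Cut the list $e_1,-e_1,\dots,e_d,-e_d$ into $K=\lceil 2d/b\rceil\le T$ consecutive blocks $B_1,\dots,B_K$ of at most $b$ atoms each.

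> **Algorithm 1: one run**
>
> Set $\theta_0=0$ and $w_1=\dots=w_K=1$. For $t=1,\dots,T$:
>
> 1. Let $\gamma_t=2/(t+1)$, $z_t=(1-\gamma_t)\theta_{t-1}$ and $g_t(\cdot)=\langle\nabla L(z_t),\cdot\rangle$.
> 2. Independently for each $k\in[K]$, draw $j$ uniformly from $[T]$ and set
> $$r_k=\frac jT\cdot\frac1{\Lambda w_k},\qquad (s_k,U_k)\leftarrow\mathrm{BlockMin}(g_t,B_k,r_k).$$
> 3. Let the *winner* $k_t$ be the first index minimizing $U_k$, and let $a_t=s_{k_t}$.
> 4. Set $\theta_t=z_t+\gamma_ta_t$ and increase $w_{k_t}$ by one.
>
> Output $\theta_T$.

The objects $\theta_t$, $z_t$ and $g_t$ are represented only by the list of chosen atoms (Section 6.1). We write $w_{t,k}$ and $r_{t,k}$ for the values used in step 2 of round $t$.

### 4.3 Main Theorem

**Theorem 4.1** (Main theorem). *Let $\epsilon\le1/8$ be a power of two and let $0<\delta<1/3$. There is a quantum algorithm that either reports failure or outputs an explicit vector $\widehat\theta$, with the following guarantees.*

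*(i) Every output has $\|\widehat\theta\|_1\le1$ and at most $\min\{d,16/\epsilon\}$ nonzero entries.*

*(ii) With probability at least $1-\delta$, a vector is output and $L(\widehat\theta)\le L^\star+\epsilon$.*

*(iii) Whatever the measurement outcomes, the algorithm halts, and its number of queries is*

$$\widetilde O\Big(\big(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2}\big)\log(1/\delta)+\epsilon^{-1}\log^2(1/\delta)\Big). \tag{4}$$

*(iv) Under the conventions of Section 3, and up to powers of $\log(1/\delta)$, it uses $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ work, $\widetilde O(1/\epsilon)$ words of classical memory and $\widetilde O(1)$ words of quantum workspace.*

The bound (4) is at most $\widetilde O(\sqrt d\,\epsilon^{-3/2}\log(1/\delta)+\epsilon^{-2}\log^2(1/\delta))$, so this implies Theorem 4.1 of Anonymous (2026). Section 5 shows that one run is accurate and cheap with probability at least $1/2$. Section 6 repeats the run and keeps the best result.

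### 4.4 The BlockMin interface

Call an execution of BlockMin *correct* if it satisfies (2). Section 5 uses only two properties of the procedure.

- For all arguments, a call returns an atom of its block, and it is correct with probability at least $1-\eta$.
- Calls use fresh registers and randomness. Given the earlier rounds, the triples $(r_k,s_k,U_k)$ of a round are therefore independent across $k$.

## 5 CONVERGENCE

Define the regret against an atom $a$, and its average under $q$, by

$$R(a):=\sum_{t=1}^T\big(g_t(a_t)-g_t(a)\big)_+,\qquad R:=\sum_aq_aR(a).$$

**Lemma 5.1** (Loss from regret). *For every sequence of chosen atoms, $L(\theta_T)-L^\star\le(4+2R)/(T+1)$.*

*Proof.* Since $\|Xa_t\|_2^2\le N$, expanding the square gives

$$L(\theta_t)\le L(z_t)+\gamma_tg_t(a_t)+\gamma_t^2.$$

Convexity, used twice, gives

$$L(z_t)+\gamma_tg_t(\theta^\star)\le L(z_t+\gamma_t\theta^\star)\le(1-\gamma_t)L(\theta_{t-1})+\gamma_tL^\star.$$

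Put $h_t=L(\theta_t)-L^\star$ and $\rho_t=\sum_aq_a(g_t(a_t)-g_t(a))_+$. As $g_t$ is linear, $g_t(a_t)-g_t(\theta^\star)\le\rho_t$. The two displays thus give $h_t\le(1-\gamma_t)h_{t-1}+\gamma_t\rho_t+\gamma_t^2$. Multiplying by $t(t+1)$ and using $\rho_t\ge0$,

$$t(t+1)h_t\le(t-1)t\,h_{t-1}+2T\rho_t+4.$$

Summing over $t$ yields $T(T+1)h_T\le2TR+4T$. □

The next lemma is the main step. Let $E$ be the event that all $KT$ calls of the run are correct.

**Lemma 5.2** (Regret is a harmonic sum). *For every atom $a$,*

$$\mathbb E[\mathbf 1_E\,R(a)]\le\frac{H_T+2}{\Lambda}\le\frac12.$$

*Proof.* Let $B_k$ be the block containing $a$, and fix a round $t$. Let $\mathcal G_t$ consist of the earlier rounds together with the round-$t$ triples of all blocks other than $k$. It determines $g_t$ and the numbers

$$c:=\frac1{\Lambda w_{t,k}},\qquad D:=\min_{l\ne k}U_l-g_t(a),\qquad x_t:=\min\{D_+,c\},$$

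where $D=\infty$ if $K=1$. Given $\mathcal G_t$, the tolerance $r_k$ is uniform on $\{c/T,2c/T,\dots,c\}$, and the call on $B_k$ is correct with probability at least $1-\eta$. When that call is correct,

$$U_k\le g_t(a)+r_k. \tag{5}$$

**The regret of the round is at most $x_t$.** On $E$, the winning call is correct, so $g_t(a_t)\le\min_lU_l$. By (5) and the definition of $D$, this minimum is at most $g_t(a)+\min\{D,c\}$. Hence

$$\mathbf 1_E\,\big(g_t(a_t)-g_t(a)\big)_+\le x_t. \tag{6}$$

**The block wins with probability at least about $x_t/c$.** Suppose $r_k<x_t$ and the call on $B_k$ is correct. Then $r_k<D$, so (5) gives $U_k<\min_{l\ne k}U_l$, and block $k$ wins. Since $x_t\le c$, at least $Tx_t/c-1$ of the $T$ possible tolerances lie below $x_t$. Therefore

$$\mathbb P(k_t=k\mid\mathcal G_t)\ge\frac{x_t}c-\frac1T-\eta\ge\frac{x_t}c-\frac2T.$$

Multiply by $c=1/(\Lambda w_{t,k})$, use $w_{t,k}\ge1$, and take expectations:

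$$\mathbb E[x_t]\le\frac1\Lambda\left(\mathbb E\left[\frac{\mathbf 1[k_t=k]}{w_{t,k}}\right]+\frac2T\right). \tag{7}$$

**Summing over rounds.** Block $k$ has weight $i$ in the round of its $i$-th win. Thus $\sum_t\mathbf 1[k_t=k]/w_{t,k}\le H_T$ on every execution. Summing (6) and (7) over $t$ proves the lemma. □

We measure the cost of a run by $C:=\sum_{t,k}\lceil1/r_{t,k}\rceil$.

**Lemma 5.3** (Cost is a harmonic sum). $\mathbb E[C]\le2\Lambda^2T^2$.

*Proof.* Given the earlier rounds, $1/r_{t,k}$ has mean

$$\frac1T\sum_{j=1}^T\frac{T\Lambda w_{t,k}}j=\Lambda H_T\,w_{t,k}.$$

On every execution, $\sum_kw_{t,k}=K+t-1\le2T$. Since $r_{t,k}\le1$, rounding up at most doubles each term of $C$. So $\mathbb E[C]\le4\Lambda H_TT^2\le2\Lambda^2T^2$. □

**Theorem 5.4** (One run). *With probability at least $1/2$, both $L(\theta_T)\le L^\star+\epsilon/2$ and $C\le16\Lambda^2T^2$.*

*Proof.* A union bound gives $\mathbb P(E^c)\le KT\eta\le1/8$. The vector $q$ depends only on the input, so Lemma 5.2 gives $\mathbb E[\mathbf 1_ER]\le1/2$. By Markov's inequality, applied to this bound and to Lemma 5.3,

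$$\mathbb P(E\text{ and }R>2)\le\frac14,\qquad \mathbb P(C>16\Lambda^2T^2)\le\frac18.$$

Outside these three events, the cost bound holds and $R\le2$. Lemma 5.1 then gives $L(\theta_T)-L^\star\le8/(T+1)<\epsilon/2$. □

## 6 IMPLEMENTING THE SEARCHES AND COMPLETING THE PROOF

### 6.1 Estimating gradients and losses from the list of atoms

Induction on $t$ gives

$$\theta_t=\sum_{p=1}^t\frac{2p}{t(t+1)}\,a_p, \tag{8}$$

and $z_t$ is the same sum without its last term.

Draw $(u,v)$ uniformly from $[t]\times\{0,\dots,t\}$ and let $J=\max\{u,v\}$. Exactly $p(p+1)$ pairs have $J\le p$, so $\mathbb P(J=p)=2p/(t(t+1))$. Hence $\theta_t=\mathbb E[a_J]$ and $z_t=\mathbb E[\bar a_J]$, where $\bar a_p=a_p$ for $p<t$ and $\bar a_t=0$.

Let $I$ be uniform on $[N]$ and let $J'$ be a copy of $J$, with $I,J,J'$ independent. Conditioning on $I$ shows that

$$g_t(a)=\mathbb E\big[2(Xa)_I\big((X\bar a_J)_I-y_I\big)\big], \tag{9}$$

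$$L(\theta_t)=\mathbb E\big[\big((Xa_J)_I-y_I\big)\big((Xa_{J'})_I-y_I\big)\big]. \tag{10}$$

For an atom $a=\pm e_j$, we have $(Xa)_I=\pm X_{Ij}$. Each integrand therefore lies in $[-4,4]$ and depends on at most three input entries and two list entries. Both are elementary. Proposition 3.2 thus supplies BlockMin for $g_t$, and Proposition 3.1 estimates $L(\theta_T)$. This holds for every list of atoms, including one produced by incorrect calls.

### 6.2 Proof of Theorem 4.1

**The algorithm.** Perform $m=\lceil\log_2(2/\delta)\rceil$ independent runs of Algorithm 1. Abandon a run just before any call that would raise its running total of $\lceil1/r_{t,k}\rceil$ above $16\Lambda^2T^2$. After each completed run, estimate $L(\theta_T)$ to within $\epsilon/4$, with failure probability $\delta/(2m)$. Output the vector with the lowest estimate. If no run is completed, report failure.

**Proof of (i).** By (8), the output is a convex combination of $T=16/\epsilon$ atoms. Sorting the list and merging equal coordinates gives its nonzero entries exactly, as integers over the denominator $T(T+1)$.

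**Proof of (ii).** The cap does not affect a run with $C\le16\Lambda^2T^2$. By Theorem 5.4, except with probability $2^{-m}\le\delta/2$, some run is completed with loss at most $L^\star+\epsilon/2$. Except with a further probability $\delta/2$, all loss estimates are accurate. The selected vector then has loss at most $L^\star+\epsilon/2+2(\epsilon/4)=L^\star+\epsilon$.

**Proof of (iii).** Every tolerance is at least $1/(\Lambda T^2)$, so the logarithmic factors in Proposition 3.2 are $\widetilde O(1)$. A call with tolerance $r$ thus makes $\widetilde O(\sqrt b/r)$ queries. By the cap and $\sqrt b\le\sqrt{2d/T}+1$, every run makes at most

$$\widetilde O\big(\sqrt b\,\Lambda^2T^2\big)=\widetilde O\big(\sqrt d\,T^{3/2}+T^2\big)$$

queries. The loss estimates add $O(m\epsilon^{-1}\log(2m/\delta))=O(\epsilon^{-1}\log^2(1/\delta))$ queries. This proves (4). All loops and subroutines have fixed bounds, so the algorithm always halts.

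**Proof of (iv).** Each subroutine's work obeys its query bound up to logarithms. The remaining bookkeeping takes $\widetilde O(KT)=\widetilde O(\epsilon^{-2})$ operations per run. Between calls we store the weights, one round's reports, the current list of atoms, and the best completed list with its estimate. These take $O(T)$ words. The blocks are intervals and need no storage. Subroutines run one at a time and reuse $\widetilde O(1)$ words of space, up to confidence factors. □

## 7 CONCLUSION, LIMITATION, AND DISCUSSION

**Conclusion:** The $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ bound needs no quantum subroutine beyond those of CdW. It is enough to run their search on fixed blocks, with random tolerances that shrink as a block wins.

**Limitation:** We reprove the upper bound only. Its optimality for $d\gtrsim1/\epsilon$ and $N\gtrsim\epsilon^{-2}\log d$ rests on CdW's lower bound, as transferred in Anonymous (2026, Corollary 4.2). We do not improve the $\epsilon^{-2}$ term for smaller $d$, and we have not optimized logarithmic factors.

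**Discussion:** Lemmas 5.2 and 5.3 hold for any functions $g_t$ determined by the earlier rounds. Lemma 5.1 needs only convexity and a quadratic upper bound along atoms. The specific form of the squared loss matters only in the estimators (9) and (10).

## A PROOF FOR SECTION 3: APPROXIMATE MINIMUM FINDING

We use two facts from Brassard et al. (2002, Section 2 and Theorem 3). Let $W$ be a unitary circuit, and suppose that measuring $W|0\rangle$ gives a *marked* outcome with probability $p=\sin^2\alpha$.

- An experiment with $j$ Grover iterations makes $2j+1$ calls to $W^{\pm1}$. It multiplies the marked component of $W|0\rangle$ by $\sin((2j+1)\alpha)/\sin\alpha$, a factor of modulus at most $2j+1$. If $p=0$, no marked outcome occurs.
- There is a random schedule of such experiments, which can be drawn in advance without knowing $p$, that finds a marked outcome after $O(1/\sqrt p)$ expected calls when $p>0$.

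*Proof of Proposition 3.2.* Put $\mu=\min_{a\in B}g(a)$, $S=\lceil\log_2(16/r)\rceil$ and $\beta=\eta/(4S)$.

**One search.** Cut the schedule off after $O(\sqrt b)$ calls, and run it $\lceil\log_2(1/\beta)\rceil$ times. This search makes at most $M=O(\sqrt b\log(1/\beta))$ calls. By Markov's inequality, it finds a marked outcome with probability at least $1-\beta$ whenever $p\ge1/(2b)$.

Let $W$ prepare the uniform superposition over $a\in B$ and then apply Proposition 3.1 with accuracy $r/4$ and failure probability $\beta/M^2$. Call an outcome $(a,\widetilde g)$ *inaccurate* if $|\widetilde g-g(a)|>r/4$. Every truncated schedule has $\sum_i(2j_i+1)\le M$. So the search returns an inaccurate marked outcome with probability at most

$$\sum_i(2j_i+1)^2\,\frac{\beta}{M^2}\le\beta.$$

**Bisection.** Start with $[\ell,h]=[-4,4]$ and any $s\in B$. We maintain

$$g(s)\le h+r/4,\qquad \ell\le\mu+r/4. \tag{11}$$

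Both inequalities hold initially because $|g|\le4$. Repeat the following step $S$ times. Let $\tau=(\ell+h)/2$, mark the outcomes with $\widetilde g\le\tau$, and search. If a marked outcome $(a,\widetilde g)$ is found, set $s=a$ and $h=\tau$. Otherwise set $\ell=\tau$.

A step can break the first inequality only by returning an inaccurate outcome. It can break the second only by finding nothing when $\tau>\mu+r/4$. In that case every accurate estimate at a minimizer is marked, so $p\ge1/(2b)$. Each of the two events has probability at most $\beta$. Thus (11) holds throughout, except with probability $2S\beta\le\eta$.

At the end, $h-\ell\le r/2$. Return $s$ and $U=h+r/4$. By (11),

$$g(s)\le U\le\ell+3r/4\le\mu+r.$$

**Cost.** There are at most $SM$ calls to $W^{\pm1}$, each with the cost given by Proposition 3.1. Each experiment reuses one copy of the registers of $W$, and its reflections act only on those registers. This gives the stated bounds on queries, work and space. □
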